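\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Splitting threshold for an external source with $k$ eigenvalues]
{Sharp splitting threshold for Gaussian random matrices with external source with $k$ distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Random matrices, External source, Spectral curve, Free convolution, Large $n$ limit}

\begin{abstract}
We study when the limiting spectrum of the Gaussian Hermitian ensemble with external source must be disconnected. For a source with eigenvalues $-a,0,a$ and equal outer multiplicities, Xu, Fan and Chen found three intervals whenever $a^2>3$. Let $D_k$ be the largest diameter of a source with $k$ distinct eigenvalues, of arbitrary positions and multiplicities, whose limiting spectrum is connected. We show that $D_3=2\sqrt3$, so the constant $3$ cannot be lowered, and that
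$D_k^2=\pi^2k-2\log k+O(1)$.
The density of every extremal source has $k-1$ cubic root cusps. We also bound the total length of the gaps from below, and the minimum of the density on an interval from above. Both bounds are sharp as $k\to\infty$ on the length scale $\sqrt k$. The main tool is a sum rule for the spectral curve.
\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

Consider the probability measure
\begin{equation}\label{ensemble}
\frac1{Z_n}e^{-n\operatorname{Tr}(\frac12M^2-AM)}dM
\end{equation}
on $n\times n$ Hermitian matrices. Let $A$ have $k\ge2$ distinct eigenvalues $a_1<\dots<a_k$, with multiplicities $n_j$ such that $n_j/n\to t_j>0$. We call the data $(a_j,t_j)$ a \emph{source}, the $t_j$ its \emph{weights}, and $D=a_k-a_1$ its \emph{diameter}. As $n\to\infty$, the eigenvalues of $M$ have a limiting density $\rho$, which is the free convolution of $\sum t_j\delta_{a_j}$ with the standard semicircle law \cite{pastur,biane}. We call the support of $\rho$ the \emph{spectrum}.

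For $k=2$ the splitting of the spectrum was analyzed by Br\'ezin and Hikami \cite{bh} and by Bleher and Kuijlaars \cite{bk}. Xu, Fan and Chen \cite{xfc} took eigenvalues $-a,0,a$ with $t_1=t_3$. Under the condition $a^2>3$ they obtained three intervals, with sine and Airy statistics. Much more general results on local statistics are available \cite{cp,eks}, and upper bounds for the number of components of a free convolution are given in \cite{ms,bbh}.

We are interested in the condition $a^2>3$ itself. It forces the spectrum to be disconnected \emph{whatever the middle weight $t_2$ is}. We ask whether it can be weakened, whether symmetry matters, and what replaces it for more eigenvalues. So we define
\[
D_k=\sup\{a_k-a_1:\ \text{the source has $k$ eigenvalues and connected spectrum}\}.
\]
Our results are the following.

\begin{theorem}\label{thm1}
We have $D_3=2\sqrt3$. Up to translation, the only source with three eigenvalues, diameter $2\sqrt3$ and connected spectrum is
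\begin{equation}\label{three}
(a_1,a_2,a_3)=(-\sqrt3,0,\sqrt3),\qquad (t_1,t_2,t_3)=(\tfrac29,\tfrac59,\tfrac29).
\end{equation}
With these weights and eigenvalues $-a,0,a$, the spectrum is one interval whenever $0<a^2\le3$.
\end{theorem}

\begin{theorem}\label{thm2}
There is an absolute constant $C$ such that for all $k\ge2$,
\begin{equation}\label{main}
\pi\sqrt k-\frac{\log k}{\pi\sqrt k}-\frac{C}{\sqrt k}\ \le\ D_k\ \le\
\pi\sqrt k-\frac{\log k}{\pi\sqrt k}+\frac1{2\sqrt k}.
\end{equation}
In particular $D_k^2=\pi^2k-2\log k+O(1)$. The lower bound comes from an explicit source with equally spaced eigenvalues.
\end{theorem}

Thus for $k$ eigenvalues with common spacing $a$, the optimal condition that forces a gap for all weights has the form $a^2>\pi^2/k-2k^{-2}\log k+O(k^{-2})$.

\begin{theorem}\label{thm3}
For every $k\ge2$ the supremum $D_k$ is attained. For every source attaining it, $\rho$ has exactly $k-1$ zeros $x_i$ in the interior of the spectrum, and
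\[
\rho(x)\sim C_i|x-x_i|^{1/3},\qquad x\to x_i,
\]
with $C_i>0$. Moreover $\sum_j(\sqrt{kt_j}-1)^2$ is bounded by an absolute constant.
\end{theorem}

Cusps of this type are where the Pearcey kernel replaces the sine and Airy kernels \cite{bh,cp,eks}. The next theorem describes both sides of the threshold.

\begin{theorem}\label{thm4}
Consider any source with $k$ eigenvalues.

(a) If $\alpha=\pi D^{-1}\sum_j\sqrt{t_j}<1$, which holds whenever $D>\pi\sqrt k$, then the total length $\Gamma$ of the bounded gaps of the spectrum satisfies
\begin{equation}\label{gap}
\Gamma\ge\gamma(\alpha)D,\qquad
\gamma(\alpha)=\frac2\pi\left(\arccos\alpha-\alpha\sqrt{1-\alpha^2}\right).
\end{equation}

(b) If $L>0$ and $\rho\ge\rho_0>0$ on an interval of length $L+2$, then $\beta=\pi^2k/L^2>1$ and $\rho_0\le m(\beta)/L$, where $m(\beta)$ is the positive solution of $m=\tanh(\beta m)$.

For fixed $\alpha\in(0,1)$, respectively fixed $\beta>1$, these bounds are attained up to a factor $1+o(1)$ as $k\to\infty$ by equally spaced eigenvalues with equal weights.
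\end{theorem}

The closest earlier work concerns polarization on the circle. Ambrus, Ball and Erd\'elyi \cite{abe} and Hardin, Kendall and Saff \cite{hks} treated equal weights. Building on \cite{mo}, Galicer, Ortega-Moreno and Pinasco \cite{gop} proved a weighted inequality. Its planar case says that $\min_\theta\sum p_j^2\sin^{-2}(\theta-\theta_j)\le1$ for every probability vector $(p_j)$. Periodizing the criterion \eqref{connected} below with period $D$, one deduces from it that $D_k\le\pi\sqrt k$. So the leading term of our upper bound is a consequence of \cite{gop}. Periodization loses the effect of the two ends, which produces the logarithm in \eqref{main}. We keep this effect through a sum rule on the whole line (Proposition \ref{sumrule}), which also gives \eqref{gap}. To our knowledge the sum rule and the theorems above are new, except that the example \eqref{three} can be read off from the discriminant computed in \cite{xfc}. We treat only the Gaussian potential, and we do not identify the $O(1)$ term in $D_k^2$.

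\section{Spectral Curve and Limiting Density}

The spectral curve of \eqref{ensemble} is
\begin{equation}\label{curve}
z(\xi)=\xi+\sum_{j=1}^k\frac{t_j}{\xi-a_j},\qquad
z'(\xi)=1-f(\xi),\qquad f(\xi)=\sum_{j=1}^k\frac{t_j}{(\xi-a_j)^2}.
\end{equation}
On the real line we put $f(a_j)=+\infty$. We use the following result of Biane \cite{biane}, which is also recalled in \cite[Theorem 2.1]{cp}.

\begin{proposition}\label{biane}
For $u\in\R$ let
\begin{gather*}
v(u)=\inf\Big\{v\ge0:\ \sum_j\frac{t_j}{(u-a_j)^2+v^2}\le1\Big\},\\
\psi(u)=z(u+iv(u))=u+\sum_j\frac{t_j(u-a_j)}{(u-a_j)^2+v(u)^2}.
\end{gather*}
Then $v$ is continuous, $\psi$ is an increasing homeomorphism of $\R$, and $\rho(\psi(u))=v(u)/\pi$.
\end{proposition}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{shift}
|\psi(u)-u|\le1.
\end{equation}
We have $v(u)>0$ exactly when $f(u)>1$. The function $f$ is monotone on each side of $[a_1,a_k]$, and $f''>0$ between the poles. Therefore $\{\rho>0\}=\psi(\{f>1\})$, the spectrum is $\psi(\{f\ge1\})$, and
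\begin{equation}\label{connected}
\text{the spectrum is connected}\iff f\ge1\text{ on }[a_1,a_k].
\end{equation}
On $\{f<1\}$ we have $\psi=z$ and $\psi'=1-f$. Hence
\begin{equation}\label{Gamma}
\Gamma=\int_{a_1}^{a_k}(1-f(x))_+\,dx .
\end{equation}

It is convenient to allow positive weights $w_j$ with an arbitrary sum $W$. The function $f$ only undergoes a dilation of its variable under the \emph{normalization}
\begin{equation}\label{scale}
(a_j,w_j)\longmapsto(a_j/\sqrt W,\ w_j/W).
\end{equation}
In particular this map preserves the condition in \eqref{connected}.

\section{Sum Rule for the Spectral Curve}

In this section $f(\xi)=\sum_{j=1}^k w_j(\xi-a_j)^{-2}$ with arbitrary $w_j>0$. For real $x$ set
\[
\phi(x)=1-\sqrt{(1-f(x))_+}.
\]
This function is continuous, $0\le\phi\le\min(1,f)$, and $\phi\ge f/2$ where $f\le1$. For $\xi=x+iy$ in the upper half-plane $\C_+$ define
\begin{gather}
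h(\xi)=\big|\re\sqrt{1-f(\xi)}\big|,\notag\\
H(\xi)=1-\frac1\pi\int_\R\frac{y\,\phi(s)\,ds}{(x-s)^2+y^2}
+\sum_j\frac{\sqrt{w_j}\,y}{(x-a_j)^2+y^2}.\label{H}
\end{gather}
The function $h$ does not depend on the branch of the root, and $H$ is positive and harmonic.

\begin{lemma}\label{majorant}
The function $h$ is subharmonic, and $1-|f|\le h\le H$ in $\C_+$.
\end{lemma}

\begin{proof}
We have $2h^2=|1-f|+\re(1-f)$. So $h$ is continuous and $h^2\ge1-|f|$, which gives the lower bound. Away from the zeros of $1-f$, the function $h$ is locally the modulus of a harmonic function. At those zeros it vanishes, so the submean inequality is trivial. Thus $h$ is subharmonic.

At real points other than the poles, $h$ and $H$ both have the boundary value $1-\phi$, and both tend to $1$ at infinity. Near $a_j$,
\[
\sqrt{1-f(\xi)}=\pm\frac{i\sqrt{w_j}}{\xi-a_j}+O(|\xi-a_j|),
\quad\text{so}\quad
h(\xi)=\frac{\sqrt{w_j}\,\im\xi}{|\xi-a_j|^2}+O(|\xi-a_j|).
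\]
Since $\phi(a_j)=1$, it follows that $h-H\to0$ at $a_j$ as well. Hence $h-H$ tends to $0$ at every point of $\R\cup\{\infty\}$, and the maximum principle gives $h\le H$.
\end{proof}

\begin{proposition}\label{sumrule}
We have
\begin{equation}\label{sum}
\int_\R\Big(1-\sqrt{(1-f(x))_+}\Big)dx\le\pi\sum_{j=1}^k\sqrt{w_j}.
\end{equation}
Equality holds if and only if the set $\{f>1\}$ has $k$ components.
\end{proposition}

For a source, the equality case is the one in which $\{\rho>0\}$ consists of $k$ intervals, as in \cite{xfc}.

\begin{proof}
Since $h(iy)=1+O(y^{-2})$ and $\phi$ is integrable,
\begin{equation}\label{limit}
\lim_{y\to\infty}y\,(H-h)(iy)=\sum_j\sqrt{w_j}-\frac1\pi\int_\R\phi(x)\,dx.
\end{equation}
Lemma \ref{majorant} now gives \eqref{sum}.

The function $1-f$ has $2k$ zeros. Counted with multiplicity, there is one on each side of $[a_1,a_k]$, and there are two or none in each $(a_j,a_{j+1})$. So all zeros are real exactly when $\{f>1\}$ has $k$ components. In that case
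\[
1-f(\xi)=\prod_j\frac{(\xi-l_j)(\xi-r_j)}{(\xi-a_j)^2},\qquad
l_1<a_1<r_1\le l_2<a_2<\dots<a_k<r_k.
\]
The argument of this product is the total angle subtended at $\xi$ by the intervals $[a_j,r_j]$, minus that subtended by the intervals $[l_j,a_j]$. It therefore lies in $(-\pi,\pi)$. So $h$ is the real part of the principal root, it is harmonic, and $h=H$. By \eqref{limit} we have equality.

Otherwise $1-f$ has a zero in $\C_+$, and there $h=0<H$. The nonnegative superharmonic function $H-h$ is then positive everywhere. By the maximum principle on $\C_+\setminus\{|\xi-i|\le\frac12\}$, it is at least $c\log|(\xi+i)/(\xi-i)|$ there, for some $c>0$. Hence the limit \eqref{limit} is at least $2c$.
\end{proof}

\section{Sources with Connected Spectrum}

\subsection{First Estimate: the Ends of the Spectrum}

\begin{proposition}\label{upper}
Suppose the spectrum is connected. Put $X=\sqrt k\,D$ and $E=\sum_j(\sqrt{kt_j}-1)^2$. Then
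\begin{equation}\label{upperineq}
X+\frac1\pi\log(1+X)\le\pi k+\frac2{\pi^2}+\sqrt E-\frac\pi2E .
\end{equation}
\end{proposition}

\begin{proof}
Use the weights $w_j=kt_j$ at the positions $b_j=\sqrt k\,a_j$, and let $f$ be the corresponding function. By \eqref{connected} we may translate so that $\{f\ge1\}=[0,\ell]$. Then $0<b_j<\ell$ and $\ell>X$. Write $s_j=\sqrt{w_j}$. From $\sum s_j^2=k$ and $f(0)=1$ we get
\begin{equation}\label{two}
\sum_js_j=k-\frac E2,\qquad \sum_j\frac{s_j^2}{b_j^2}=1 .
\end{equation}
Let
\[
T_-=\int_{-\infty}^0f(x)\,dx=\sum_j\frac{w_j}{b_j},\qquad T_+=\int_\ell^\infty f(x)\,dx .
\]
We have $\phi=1$ on $[0,\ell]$ and $\phi\ge f/2$ elsewhere. So \eqref{sum} gives
\begin{equation}\label{ends}
\ell+\frac{T_-+T_+}2\le\pi k-\frac\pi2E .
\end{equation}

To bound $T_-$ from below, we use Lemma \ref{majorant} on the vertical line above the end point $0$. Set
\[
g(y)=\sum_j\frac{w_j}{b_j^2+y^2},\qquad
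\eta(y)=\sum_j\frac{|s_j-w_j|}{b_j^2+y^2}.
\]
Then $|f(iy)|\le g(y)$. Keeping only $[0,\ell]$ in the integral in \eqref{H}, we find
\[
1-g(y)\le H(iy)\le\frac12+\frac1\pi\arctan\frac y\ell+\sum_j\frac{s_jy}{b_j^2+y^2}
\le\frac12+\frac y{\pi\ell}+yg(y)+y\eta(y).
\]
Solving for $g$ and using $y/(1+y)\le1$, we obtain
\begin{equation}\label{g}
g(y)\ge\frac1{2(1+y)}-\frac1{\pi\ell}-\eta(y),\qquad y>0.
\end{equation}
Now $\int_0^\infty g\,dy=\frac\pi2T_-$. By the Cauchy--Schwarz inequality and \eqref{two},
\[
\int_0^\infty\eta\,dy=\frac\pi2\sum_j\frac{s_j}{b_j}\,|1-s_j|\le\frac\pi2\sqrt E .
\]
Integrating \eqref{g} over $(0,\ell)$ therefore yields
\[
T_-\ge\frac1\pi\log(1+\ell)-\frac2{\pi^2}-\sqrt E .
\]
By reflection the same bound holds for $T_+$. Inserting both in \eqref{ends} and using $\ell>X$ proves \eqref{upperineq}.
\end{proof}

\subsection{Second Estimate: an Equally Spaced Example}

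The identity $\sum_{j\in\Z}(x-j)^{-2}=\pi^2/\sin^2\pi x$ suggests equal weights on a lattice. We increase the weights to make up for the lattice points that are missing beyond the two ends.

\begin{proposition}\label{example}
For $1\le j\le k$ let $d_j=\min(j,k+1-j)$ and
\begin{equation}\label{weights}
w_j=1+\frac1{\pi^2d_j}+\frac3{d_j^{3/2}}+\frac2k .
\end{equation}
Then $\sum_{j=1}^kw_j(x-j)^{-2}\ge\pi^2$ for all $x\in[1,k]$.
\end{proposition}

\begin{proof}
By symmetry we may assume $1<x\le(k+1)/2$ and $x\notin\Z$. We use the telescoping bound $\sum_{p\ge0}(y+p)^{-2}\le(y-\frac12)^{-1}$, valid for $y>\frac12$. The terms of the full lattice sum with $j\le0$ add up to at most $x^{-2}+x^{-1}$. Those with $j>k$ add up to at most $2/k$. Thus
\begin{equation}\label{e1}
\sum_{j=1}^k\frac1{(x-j)^2}\ge\pi^2-\frac1x-\frac1{x^2}-\frac2k .
\end{equation}
Next we claim that
\begin{equation}\label{e2}
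\sum_{j=1}^k\frac1{\pi^2d_j(x-j)^2}\ge\frac1x-\frac2{x^{3/2}} .
\end{equation}
For $x\le4$ the right side is not positive. For $x>4$, all integers $j$ with $|j-x|\le\sqrt x$ lie in $[1,k]$, because $x-\sqrt x\ge1$ and $x+\sqrt x\le2x-1\le k$. They satisfy $d_j\le x+\sqrt x$. The other integers contribute at most $2/(\sqrt x-\frac12)\le3/\sqrt x$ to the full lattice sum. So the left side of \eqref{e2} is at least
\[
\frac{1-3\pi^{-2}x^{-1/2}}{x+\sqrt x}\ge\frac{(1-x^{-1/2})^2}x\ge\frac1x-\frac2{x^{3/2}} .
\]
Finally, the single index $j=\lfloor x\rfloor$ has $d_j\le x$ and $|x-j|<1$. Hence
\begin{equation}\label{e3}
\sum_{j=1}^k\Big(\frac3{d_j^{3/2}}+\frac2k\Big)\frac1{(x-j)^2}\ge\frac3{x^{3/2}}+\frac2k .
\end{equation}
Add \eqref{e1}, \eqref{e2} and \eqref{e3}, and use $x^{-3/2}\ge x^{-2}$.
\end{proof}

\subsection{Extremal Sources}

The second half of the next proof is an alternation argument of Chebyshev type.

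\begin{proposition}\label{extremal}
The supremum $D_k$ is attained. For every source attaining it, the minimum of $f$ on each interval $(a_j,a_{j+1})$ equals $1$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the set of all $(a,t)$ with $0=a_1\le\dots\le a_k$, $t_j\ge0$, $\sum t_j=1$, and $f\ge1$ on $[0,a_k]\setminus\{a_1,\dots,a_k\}$. This set is closed. It is bounded, since \eqref{sum} gives $a_k\le\pi\sqrt k$. So $a_k$ has a maximum $D^*$ on $\mathcal K$, and $D^*\ge D_k>0$.

Suppose that at a maximizer the measure $\sum t_j\delta_{a_j}$ has fewer than $k$ atoms. After collecting the weights of coinciding points, some $t_i$ is zero. By reflection we may assume $i\ne1$. Replace $(a_i,t_i)$ by $(D^*+\delta,\delta^2)$ with $\delta>0$. The new term is at least $1$ on $[D^*,D^*+\delta]$. After relabeling and applying \eqref{scale}, we get a point of $\mathcal K$ with
\[
a_k=\frac{D^*+\delta}{\sqrt{1+\delta^2}}>D^*
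\]
for small $\delta$. This is impossible. So every maximizer is a source with $k$ eigenvalues, and $D^*=D_k$.

Fix a maximizer, and let $c_1,\dots,c_r$ be the points of $(a_1,a_k)$ at which $f=1$. Each $(a_j,a_{j+1})$ contains at most one of them, so we must show $r\ge k-1$. Consider variations $(\dot a,\dot t)$ with $\dot a_1=\dot a_k=0$, and let $\dot f$ be the first variation of $f$.

No variation has both $\sum\dot t_j<0$ and $\dot f(c_i)>0$ for all $i$. Indeed, a small step in such a direction keeps $f\ge1$ on $[a_1,a_k]$. This holds near the $c_i$ because $\dot f>0$ there, near the poles because $f$ is large, and on the remaining compact set because $f>1$. The total weight drops below $1$, so \eqref{scale} would increase the diameter.

By Gordan's theorem of the alternative, there are $p_i\ge0$ and $\lambda\ge0$, not all zero, such that $\sum p_i\dot f(c_i)=\lambda\sum\dot t_j$ for all variations. In terms of $G(x)=\sum p_i(x-c_i)^{-2}$ this says
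\[
G(a_j)=\lambda\quad(1\le j\le k),\qquad G'(a_j)=0\quad(1<j<k).
\]
The $p_i$ cannot all vanish, since then $\lambda=0$ too. So $G-\lambda$ is a nonconstant rational function of degree at most $2r$ with at least $2k-2$ zeros. Hence $r\ge k-1$.
\end{proof}

\section{Proofs of the Results}

\begin{proof}[Proof of Theorem \ref{thm1}]
For the source \eqref{three},
\[
1-f(\xi)=\frac{(\xi^2-1)^2(\xi^2-5)}{\xi^2(\xi^2-3)^2},
\]
so the spectrum is connected by \eqref{connected}. Contracting the eigenvalues preserves the condition in \eqref{connected}. This proves the last assertion and $D_3\ge2\sqrt3$.

For the upper bound we construct a family of test functions. Let $-1<e<1$ and $q=1-e^2$, and let $c_1<0<c_2$ be the roots of $x^2-ex-q$. Define $p_1,p_2$ by $p_1+p_2=1$ and $p_1c_2+p_2c_1=-eq$. Since $c_i^2=ec_i+q$, we have $p_1c_2^2+p_2c_1^2=q^2$. Consequently
\[
p_1p_2(c_2-c_1)^2=q^2-e^2q^2=q^3>0,
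\]
so $p_1,p_2>0$. The function $G(x)=\sum_ip_i(x-c_i)^{-2}$ satisfies
\[
1-G(x)=1-\frac{x^2+2eqx+q^2}{(x^2-ex-q)^2}=\frac{x^2(x-r_-)(x-r_+)}{(x^2-ex-q)^2},
\qquad r_\pm=e\pm\sqrt{3-2e^2}.
\]
Thus $G(0)=G(r_\pm)=1$, the poles $c_i$ lie in $(r_-,r_+)$, and $G<1$ outside $[r_-,r_+]$.

Take a source with three eigenvalues and connected spectrum, translated so that $a_2=0$. The ratio $(r_++r_-)/(r_+-r_-)=e/\sqrt{3-2e^2}$ takes every value in $(-1,1)$. So we can choose $e$ and $\lambda>0$ with $(a_1,a_3)=\lambda(r_-,r_+)$. If $\lambda\ge1$, then $c_1,c_2\in(a_1,a_3)$, and \eqref{connected} gives
\begin{equation}\label{dual}
1\le p_1f(c_1)+p_2f(c_2)=t_1G(a_1)+t_2+t_3G(a_3).
\end{equation}
For $\lambda>1$ the right side is less than $1$. Hence $\lambda\le1$, and
\[
a_3-a_1=2\lambda\sqrt{3-2e^2}\le2\sqrt3 .
\]
Equality requires $\lambda=1$ and $e=0$. Then $a_3=-a_1=\sqrt3$ and $c_2=-c_1=1$, and \eqref{dual} forces $f(1)=f(-1)=1$. This gives $t_1=t_3$. Since $f$ has a local minimum at $1$, also $f'(1)=0$, which gives $t_2=\frac52t_1$. So the source is \eqref{three}.
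\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $\sqrt E-\frac\pi2E\le\frac1{2\pi}$ and $\frac2{\pi^2}+\frac1{2\pi}<\frac12$. So for a source with connected spectrum and $X\ge k$, Proposition \ref{upper} gives
\[
X\le\pi k-\frac1\pi\log k+\frac12 .
\]
For $X<k$ this is obvious. Dividing by $\sqrt k$ gives the upper bound.

For the lower bound, let $w_j$ be as in \eqref{weights}. Their sum is
\[
W=k+\frac2{\pi^2}\log k+O(1).
\]
By Proposition \ref{example} and \eqref{connected}, the source $a_j=\pi j/\sqrt W$, $t_j=w_j/W$ has connected spectrum. Its diameter is
\[
\frac{\pi(k-1)}{\sqrt W}=\pi\sqrt k-\frac{\log k}{\pi\sqrt k}+O(k^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Propositions \ref{extremal} and \ref{biane}, the interior zeros of $\rho$ are the $k-1$ points $x_i=z(c_i)$, where $f(c_i)=1$ and $f'(c_i)=0$. Put $\kappa=\sum_jt_j(c_i-a_j)^{-4}>0$, so that $f''(c_i)=6\kappa$. As $u\to c_i$,
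\[
1=\sum_j\frac{t_j}{(u-a_j)^2+v(u)^2}=1+(3\kappa+o(1))(u-c_i)^2-(\kappa+o(1))v(u)^2 .
\]
Hence $v(u)\sim\sqrt3\,|u-c_i|$. Since $z(\xi)-x_i\sim-\kappa(\xi-c_i)^3$, we get $\psi(u)-x_i\sim8\kappa(u-c_i)^3$. Therefore
\[
\rho(x)\sim\frac{\sqrt3}{2\pi}\,\kappa^{-1/3}|x-x_i|^{1/3}.
\]
Finally, the lower bound in \eqref{main} shows that for $X=\sqrt k\,D_k$ the left side of \eqref{upperineq} is at least $\pi k-O(1)$. So $\frac\pi2E-\sqrt E$ is bounded above, and hence so is $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
(a) For $0<\lambda<1$, apply \eqref{sum} to $f/\lambda$ and restrict the integral to $[a_1,a_k]$. This gives
\[
\int_{a_1}^{a_k}\sqrt{(\lambda-f(x))_+}\,dx\ge D(\sqrt\lambda-\alpha)_+ .
\]
We raise the exponent from $\frac12$ to $1$ by the device of Aizenman and Lieb \cite{al}, namely the beta integral
\[
(1-f)_+=\frac2\pi\int_0^1\sqrt{(\lambda-f)_+}\,\frac{d\lambda}{\sqrt{1-\lambda}} .
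\]
By \eqref{Gamma}, Fubini's theorem and the substitution $\lambda=\cos^2\theta$,
\[
\Gamma\ge\frac{2D}\pi\int_{\alpha^2}^1\frac{\sqrt\lambda-\alpha}{\sqrt{1-\lambda}}\,d\lambda=\gamma(\alpha)D .
\]

For sharpness, fix $\alpha\in(0,1)$ and take $t_j=1/k$, $D=\pi\sqrt k/\alpha$, and $a_j=jd$ with $d=D/(k-1)$. Then $kd^2\to\pi^2/\alpha^2$. Uniformly for $\sqrt k\le y\le k-\sqrt k$,
\[
f(yd)=\frac1{kd^2}\Big(\frac{\pi^2}{\sin^2\pi y}+O(k^{-1/2})\Big).
\]
The remaining values of $y$ form a vanishing fraction of $[1,k]$. So by \eqref{Gamma},
\[
\frac\Gamma D\longrightarrow\frac1\pi\int_0^\pi\Big(1-\frac{\alpha^2}{\sin^2\theta}\Big)_+d\theta=\gamma(\alpha).
\]

(b) Let $v=\pi\rho_0$. By Proposition \ref{biane} and \eqref{shift}, there is an interval of length $L$ on which $\sum_jt_j/((u-a_j)^2+v^2)\ge1$. Poisson summation gives
\begin{equation}\label{poisson}
\sum_{p\in\Z}\frac1{(x+pL)^2+v^2}=\frac\pi{Lv}\re\frac{1+re^{2\pi ix/L}}{1-re^{2\pi ix/L}},
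\qquad r=e^{-2\pi v/L}.
\end{equation}
Put $\omega_j=e^{2\pi ia_j/L}$ and
\[
F(\zeta)=\sum_jt_j\frac{\omega_j+\zeta}{\omega_j-\zeta}.
\]
By \eqref{poisson}, $\re F\ge L\rho_0$ on the circle $|\zeta|=r$, and hence on the disk $|\zeta|\le r$. Let $\mu=(1-r^k)/(1+r^k)$. The polynomial $(F(\zeta)-\mu)\prod_j(\omega_j-\zeta)$ has degree $k$. Its constant and leading coefficients have moduli $1-\mu$ and $1+\mu$, so the product of its roots has modulus $r^k$. Thus $F(\zeta)=\mu$ at some point with $|\zeta|\le r$, and
\[
L\rho_0\le\mu=\tanh(\pi kv/L)=\tanh(\beta L\rho_0).
\]
Since $\tanh$ is strictly concave on $[0,\infty)$, this implies $\beta>1$ and $L\rho_0\le m(\beta)$.

For sharpness, fix $\beta>1$ and $0<m'<m(\beta)$. Take $L=\pi\sqrt{k/\beta}$, $t_j=1/k$, $a_j=jd$ with $d=(L+6)/(k-1)$, and $v=\pi m'/L$. Let $u\in[a_1+1,a_k-1]$. Apply \eqref{poisson} with period $d$, and note that the missing lattice points contribute at most $2/d$. We get
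\[
\frac1k\sum_{j=1}^k\frac1{(u-a_j)^2+v^2}\ge\frac\pi{kdv}\tanh\frac{\pi v}d-\frac2{kd}
\longrightarrow\frac{\tanh(\beta m')}{m'}>1 .
\]
So for large $k$ we have $\rho\ge m'/L$ on $\psi([a_1+1,a_k-1])$. By \eqref{shift} this interval has length at least $L+2$. Since $m'<m(\beta)$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
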